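# The Price of Orthogonal Variance Reduction in Wasserstein Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimension $d$, using $d$ orthogonal projection directions can remove all the variance of a sliced Wasserstein estimator, at the risk of doing slightly worse than i.i.d. directions on other data. We determine how far this exchange can be improved by any linear estimator whose $d$ directions and weights are chosen independently of the data, for sliced and projected Wasserstein distances of every order and $d\ge3$. Variance reduction is averaged over rotations of the data. An estimator that is never worse than i.i.d. removes at most a fraction $2/(d+2)$ of the variance, and this is attained. To remove a fixed fraction $\gamma\in(\gamma_{m+1},\gamma_m)$ in the best case, the least possible worst-case excess is $(c(\gamma)+o(1))d^{-m}$ as $d\to\infty$. The thresholds $1=\gamma_1>\gamma_2>\cdots$ and the constant $c(\gamma)$ are given explicitly by Hermite polynomials.

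## 1 INTRODUCTION

The sliced Wasserstein distance (Rabin et al., 2011) and the projected Wasserstein distance (Rowland et al., 2019) compare point clouds by averaging over one-dimensional projections. In practice the average is estimated from $N$ random directions, and its accuracy depends on how these are coupled.

Rowland et al. (2019) analyse two couplings. Stratified directions are never worse than i.i.d. ones, but the natural strata depend on the data and are intractable. Orthogonal directions ignore the data and are cheap, and are interpreted there as approximate stratification. They can increase the variance of the sliced estimator, and are conjectured never to increase that of the projected one. This raises a question: can a scheme that ignores the data combine the gains of orthogonality with the guarantee of stratification, and if not, how close can it come?

The closest later work computes the variance of given schemes. Petrovic et al. (2026) expand the variance of orthogonal coupling in spherical harmonics. Clément and Steinerberger (2026) do the same for any randomly rotated configuration, and compare particular spherical designs. For general square-integrable functions, Pinochet Lobos (2019) shows that no coupling improves on i.i.d. sampling in the worst case. These results do not say how much must be lost on some data in order to gain a given amount on others.

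We answer this for linear estimators that are chosen independently of the data and whose weights sum to one. Our contributions, for all $d\geq 3$ and all orders $p\ge1$, are as follows:

- In Section 3, we construct point clouds whose sliced or projected integrand is nearly a spherical harmonic of any prescribed even degree. For each fixed degree and order, their size is polynomial in $d$.
- In Section 4.1, we show that an estimator which never loses to i.i.d. keeps at most a fraction $2/(d+2)$ of the best-case, rotation-averaged gain of orthogonal coupling. Volume sampling attains this for $N\le d$.
- In Sections 4.2 and 4.3, we prove our main result. For $N\le d$ and $d\to\infty$, we find the least loss compatible with any fixed fraction of that gain, apart from a sequence of threshold values. The loss descends a staircase of powers of $d$, and a modification of orthogonal coupling attains the sharp constant on every step.

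## 2 ESTIMATORS, GAIN AND LOSS

Throughout, $d\ge3$, $N\ge2$ and $p\ge1$. Let $\sigma$ be the uniform distribution on $S^{d-1}$, and $\sigma_1$ the law of one of its coordinates. Given clouds $(x_i)_{i=1}^M$, $(y_i)_{i=1}^M$ in $\mathbb R^d$ and $v\in S^{d-1}$, let $\tau_v$ match points whose projections on $v$ have equal rank, with ties broken by index. Then $\mathrm{SW}_p^p$ and $\mathrm{PW}_p^p$ are the $\sigma$-integrals of

$$f^{\rm SW}(v)=\frac1M\sum_{i=1}^M|\langle v,x_i-y_{\tau_v(i)}\rangle|^p,\qquad f^{\rm PW}(v)=\frac1M\sum_{i=1}^M\|x_i-y_{\tau_v(i)}\|^p .$$

Fix $p$ and either distance. Let $\mathcal F$ be the set of its integrands that have positive variance, over all $M$ and all clouds. These functions are bounded and almost everywhere even, and $\mathcal F$ is closed under rotations. Every result below holds for both choices of $\mathcal F$.

**Definition 2.1 (Linear rules).** A *rule* is a random family $(v_n,w_n)_{n=1}^N$ of unit vectors and real weights, whose law does not depend on the clouds, with $\sum_n w_n=1$ and $\mathbb E\sum_nw_n^2<\infty$. It returns $\sum_nw_nf(v_n)$. It is a *coupling* if $w_n=1/N$ and $v_n\sim\sigma$ for all $n$.

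Weights may be negative and may depend on the directions, and bias is allowed. The definition covers Hadamard–Rademacher directions, quasi-Monte Carlo (Nguyen et al., 2024) and rotated designs. It also covers regression on fixed control variates (Leluc et al., 2024) when the weights are square-integrable.

**Definition 2.2 (Gain and loss).** The mean squared error of a rule relative to i.i.d. sampling is

$$R(f)=\frac{N\,\mathbb E\big(\sum_nw_nf(v_n)-\int f\,\mathrm d\sigma\big)^2}{\operatorname{Var}_\sigma f}.$$

Let $\bar R(f)$ be the mean of $R(f\circ U)$ over a Haar orthogonal matrix $U$. We set

$$\mathrm{Gain}=1-\inf_{f\in\mathcal F}\bar R(f),\qquad \mathrm{Loss}=\sup_{f\in\mathcal F}R(f)-1 .$$

The average over $U$ denies a rule credit for a lucky orientation of the data. For rotation-invariant rules, such as orthogonal coupling, $\bar R=R$.

## 3 POINT CLOUDS WITH NEARLY HARMONIC INTEGRANDS

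A lower bound for arbitrary functions need not apply to transport integrands, which have special structure. We first show that this structure offers no protection. Write $f_k$ for the component of $f$ in the spherical harmonics of degree $k$. Norms of functions are taken in $L^2(\sigma)$. All proofs are in the Appendix.

**Theorem 3.1.** For every even $k\ge2$ there is $C=C(k,p)$ with the following property. For all $d\ge3$ and $\varepsilon\in(0,1)$, some pair of clouds with $M\le(d/\varepsilon)^C$ has an integrand $f\in\mathcal F$ with $\|f_k\|^2\ge(1-\varepsilon)\operatorname{Var}_\sigma f$.

Let $G_k$ be the monic orthogonal (Gegenbauer) polynomials of $\sigma_1$, and $P_k=G_k/G_k(1)$. For a rule and even $k$, define $b_k$ by

$$1+(N-1)b_k=N\,\mathbb E\sum_{n,n'}w_nw_{n'}P_k(\langle v_n,v_{n'}\rangle).\tag{1}$$

Thus $b_0=1$. For a coupling, $b_k$ is the mean of $P_k(\langle v_n,v_{n'}\rangle)$ over distinct pairs.

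**Proposition 3.2.** With $k$ ranging over $2,4,6,\dots$, every rule satisfies

$$\mathrm{Gain}=(N-1)\sup_k(-b_k),\qquad \mathrm{Loss}\ge(N-1)\sup_kb_k .$$

The second relation is an equality for rotation-invariant rules.

For orthogonal coupling with $N\le d$ we have $b_k=P_k(0)$, as in Petrovic et al. (2026). These numbers alternate in sign and decrease in modulus, so

$$\mathrm{Gain}=\frac{N-1}{d-1},\qquad\mathrm{Loss}=\frac{3(N-1)}{d^2-1}.$$

In particular, the conjectured guarantee for the projected distance fails for general clouds. Our concern is what any other rule can achieve. Taking the orthogonal gain as the unit, we study

$$L_{d,N}(\gamma)=\inf\Big\{\mathrm{Loss}\;:\;\text{rules with }\mathrm{Gain}\ge\gamma\,\frac{N-1}{d-1}\Big\}.$$

## 4 THE TRADE-OFF BETWEEN GAIN AND LOSS

### 4.1 Rules that never lose

For $N\le d$, *volume sampling* is the coupling whose density with respect to $\sigma^{\otimes N}$ is proportional to $\det(\langle v_n,v_{n'}\rangle)$. It is a continuous form of the scheme of Deshpande et al. (2006).

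**Theorem 4.1.** Every rule with $\mathrm{Loss}\le0$ has

$$\mathrm{Gain}\le\frac{2}{d+2}\cdot\frac{N-1}{d-1}.$$

For $N\le d$, volume sampling has $\mathrm{Loss}=0$ and attains this bound.

Stratified estimators never lose (Rowland et al., 2019, Theorem 4.3). A stratified scheme fixed in advance of the data therefore needs $\Omega(d^2)$ directions to have a gain bounded away from zero, whereas $d$ orthogonal directions have gain one.

### 4.2 Equiangular couplings

Using orthogonal directions with probability $\gamma$, and i.i.d. directions otherwise, scales both gain and loss by $\gamma$. We can do much better by giving all pairs of directions one common angle, drawn from a suitable law. Couplings with a fixed common obtuse angle were used for random features by Reid et al. (2023).

Let $t_j$ be the largest zero of $G_j$, and $h_j=\int G_j^2\,\mathrm d\sigma_1$. For $\frac2{d+2}<\gamma\le1$, define $s>0$ by

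$$d\,s^2=1+\frac{2(d-1)}{(d+2)\gamma}.\tag{2}$$

Since $t_3^2=3/(d+2)$, we have $t_3\le s<1$. The $t_j$ increase to $1$, so there is a unique $m\ge1$ with $t_{m+2}\le s<t_{m+3}$. Put

$$\kappa_j=\frac{h_j\,G_{j+2}(s)}{(s^2-1/d)\,G_j(s)}\quad(0\le j\le m+1),\qquad\theta=-\kappa_{m+1}.\tag{3}$$

Here $\kappa_0=1$. By interlacing of zeros, $\kappa_j>0$ for $j<m$, $\kappa_m\ge0$ and $\theta>0$.

**Definition 4.2 (Angle law).** Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,m$, with zero diagonal and $J_{j-1,j}=\sqrt{\kappa_j/\kappa_{j-1}}$. The *angle law* $\nu$ is its spectral measure at the basis vector $e_0$, so that $\int Q\,\mathrm d\nu=\langle e_0,Q(J)e_0\rangle$ for all polynomials $Q$.

> **Algorithm 1: Equiangular estimation ($N\le d$)**
>
> 1. Sample $N$ rows $u_1,\dots,u_N$ of a Haar orthogonal matrix, and let $\bar u$ be their mean.
> 2. Independently sample $T\sim\nu$, and set $t=|T|$.
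> 3. Set $v_n=\sqrt{1-t}\,(u_n-\bar u)+\sqrt{1+(N-1)t}\;\bar u$.
> 4. Return $\frac1N\sum_nf(v_n)$.

The $v_n$ are uniformly distributed unit vectors with all pairwise inner products equal to $t$, so the estimator is unbiased. Given $\nu$, the extra cost over orthogonal coupling is $O(Nd)$. At $\gamma=1$ we have $\nu=\delta_0$, and recover orthogonal coupling.

### 4.3 Optimality of equiangular couplings

The single number $\theta$ governs both the lower bound and the loss of Algorithm 1.

**Theorem 4.3.** Let $\frac2{d+2}<\gamma\le1$, with $m$ and $\theta$ as above.

(i) For every $N\ge2$,
$$\frac{L_{d,N}(\gamma)}{N-1}\ge\min\Big\{\theta,\ \frac{\gamma-12/(d+1)}{2(d-1)(1+\sqrt N)}\Big\}.$$

(ii) For $2\le N\le d$, Algorithm 1 has $\mathrm{Gain}\ge\gamma\frac{N-1}{d-1}$ and
$$\frac{\mathrm{Loss}}{N-1}\le\max\Big\{\frac{\theta}{G_{2m+2}(1)},\ \Big(\frac{6m+3}{d-1}\Big)^{m+2}\Big\}.$$

The proof uses the linear programming method of Delsarte et al. (1977), and pairs a kernel polynomial with a quadrature formula in the manner of Levenshtein (1998). An inequality of Vybíral (2020) lets us allow signed weights.

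In high dimension the two bounds meet. Let $\mathrm{He}_j$ be the monic Hermite polynomials of the standard normal law, let $z_j$ be the largest zero of $\mathrm{He}_j$, and set

$$\gamma_m=\frac2{z_{m+2}^2-1}.$$

These numbers decrease to zero, starting with $\gamma_1=1$, $\gamma_2=\sqrt6-2\approx0.449$ and $\gamma_3=(4-\sqrt{10})/3\approx0.279$.

**Theorem 4.4.** Fix $m\ge1$ and $\gamma\in(\gamma_{m+1},\gamma_m)$, or take $m=\gamma=1$. Put $z=\sqrt{1+2/\gamma}$. As $d\to\infty$, uniformly over $2\le N\le d$,

$$L_{d,N}(\gamma)=\big(c(\gamma)+o(1)\big)\frac{N-1}{d^{\,m+1}},\qquad c(\gamma)=-\frac{\gamma\,(m+1)!}{2}\,\frac{\mathrm{He}_{m+3}(z)}{\mathrm{He}_{m+1}(z)}>0,$$

and Algorithm 1 attains this asymptotic loss. The lower bound remains valid whenever $N=o(d^2)$.

For $N=d$, where $\gamma$ is simply the fraction of variance removed in the best case, Theorems 4.1 and 4.4 read as follows.

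| Gain $\gamma$ | Least loss, up to a factor $1+o(1)$ |
|---|---|
| $\gamma_2<\gamma\le1$ | $(\gamma^2+4\gamma-2)\,d^{-1}$ |
| $\gamma_3<\gamma<\gamma_2$ | $\dfrac{3(8\gamma-3\gamma^2-2)}{1-\gamma}\,d^{-2}$ |
| $\gamma_{m+1}<\gamma<\gamma_m$ | $c(\gamma)\,d^{-m}$ |
| $\gamma\le2/(d+2)$ | exactly $0$ |

Orthogonal coupling is thus asymptotically optimal at its own level of gain, but mixing it with i.i.d. sampling is not. At $\gamma=0.4$ the mixture loses about $1.2/d$, while the optimum is about $3.6/d^2$.

**Remark 4.5 (Size of the hard instances).** Suppose that the gain occurs in degree two, that is, $b_2\le-\gamma/(d-1)$, as it does for orthogonal coupling. The proof of Theorem 4.3 then gives $b_k\ge\theta$ for some $k\le2m+2$. By Theorem 3.1 with $\varepsilon=d^{-m-2}$, the lower bound of Theorem 4.4 for such rules is already realised by clouds of at most $d^{C(m,p)}$ points.

**Remark 4.6 (Two blocks).** For $N=2d$, Rowland et al. use two independent orthogonal bases, which have gain $1$ and loss $3/(d+1)$. Gain $1$ now corresponds to $\gamma=\frac{d-1}{2d-1}\to\frac12$. For large $d$ we have $m=1$ and $d^2\theta\to\frac14$, and $\nu$ is supported on $\pm(2d-1)^{-1/2}$. When $2d-1$ is a prime power congruent to $1$ modulo $4$, there are $2d$ equiangular lines in $\mathbb R^d$ with this cosine (van Lint and Seidel, 1966), and the proof of Theorem 4.3(ii) applies to their random rotation. Along these dimensions the least loss at gain $1$ is $(1+o(1))/(2d)$, six times smaller than for independent bases.

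## 5 CONCLUSION

Among data-independent linear rules with $N\le d$ directions, the guarantee of stratification leaves room for exactly a fraction $2/(d+2)$ of the orthogonal gain. A fixed fraction is available at a price that we have determined asymptotically, and this price falls by a factor of order $d$ at each Hermite threshold.

We have not determined the sharp constant at the thresholds $\gamma_m$ with $m\ge2$, or the optimum when $\gamma>2/(d+2)$ tends to zero with $d$. Apart from Remark 4.6, we do not know whether the lower bounds are attained for $N>d$. Rules that adapt to the data lie outside our results.

---

# APPENDIX

We use the following standard facts (Szegő, 1975; Dai and Xu, 2013).

**(F1)** The dimension $D_k$ of the harmonics of degree $k$ increases with $k$, with $D_2=(d-1)(d+2)/2$, and $\int P_k^2\,\mathrm d\sigma_1=1/D_k$. For $f\in L^2(\sigma)$ and Haar $U$,
$$\mathbb E f(Uv)f(Uv')=\sum_k\|f_k\|^2P_k(\langle v,v'\rangle).$$

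**(F2)** Call a polynomial $Q=\sum_kQ_kP_k$ *positive definite* if all $Q_k\ge0$. This holds exactly when all matrices $(Q(\langle v_n,v_{n'}\rangle))$ are positive semidefinite (Schoenberg, 1942). By Schur's theorem, the property is preserved by products.

**(F3)** $tG_j=G_{j+1}+\beta_jG_{j-1}$ and $h_j=\beta_1\cdots\beta_j$, where $\beta_0=0$ and, for $j\geq1$,
$$\beta_j=\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\le\frac jd .$$
The zeros of $G_{j+1}$ are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\beta_1},\dots,\sqrt{\beta_j}$. Hence $t_{j+1}^2\le4j/d$.

**(F4)** $P_k(t)=\mathbb E\big(t+\mathrm i u\sqrt{1-t^2}\big)^k$ on $[-1,1]$, where $u$ is a coordinate of a uniform point of $S^{d-2}$, with moments $\mathbb Eu^{2j}=\prod_{l=0}^{j-1}\frac{2l+1}{d-1+2l}$. The base has modulus at most one. Hence $P_k(t)\to0$ as $k\to\infty$ for $|t|<1$, and
$$|P_k(t)|\le\mathbb E(t^2+u^2)^j\qquad(k\ge2j).\tag{4}$$

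## 6 Proofs of results in Section 3

### Proof of Theorem 3.1

Below, $C$ depends only on $k$ and $p$ and may change from line to line. Since $d\ge3$, constant factors can be absorbed into $d^C$. Let $Y(x)=\operatorname{Re}(x^{(1)}+\mathrm ix^{(2)})^k$, a harmonic of degree $k$ in the first two coordinates. On the sphere $|Y|\le1$, and Jensen's inequality gives $\|Y\|^2\ge\frac12(2/d)^k$.

*Step 1: measures whose projections form a one-parameter family.* We use an identity of a kind classical in tomography (compare Logan and Shepp, 1975). Let $\lambda$ be uniform on the unit ball, with one-dimensional marginal $\alpha$. For a homogeneous polynomial $H$ of degree $k$, put $\varphi_H=H(\nabla)(1-\|x\|^2)^k$. The derivatives of $(1-\|x\|^2)^k$ of order below $k$ vanish on the boundary. As $k$ is even, integration by parts gives, for smooth $\psi$ and $v\in S^{d-1}$,

$$\int\psi(\langle v,x\rangle)\,\varphi_H\,\mathrm d\lambda=H(v)\int\psi^{(k)}(\langle v,x\rangle)(1-\|x\|^2)^k\,\mathrm d\lambda .$$

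The last integral does not depend on $v$. So the projection of $\varphi_H\lambda$ on $v$ is $H(v)\xi$, for one fixed signed measure $\xi$ on $[-1,1]$ of total mass zero. Since $\lambda(\|x\|\le1-1/d)\ge1/4$, taking $\psi(t)=t^k$ gives $\int t^k\,\mathrm d\xi\ge d^{-C}$.

Take $H=a\|x\|^k+bY$ with $|a|,|b|\le a_0$. The absolute values of its coefficients sum to at most $a_0(d^{k/2}+2^k)$. Each partial derivative of order $k$ of $(1-\|x\|^2)^k$ is bounded by $C$ on the ball. A suitable $a_0=d^{-C}$ therefore ensures $|\varphi_H|\le1$. Then $\eta_{a,b}=(1+\varphi_H)\lambda$ is a probability measure, and its projection on $v$ is $\alpha_{a+bY(v)}$, where $\alpha_a=\alpha+a\xi$. Testing against the Lipschitz function $t^k$ shows that

$$\mathrm W_1(\alpha_a,\alpha)\ge|a|\,d^{-C}\qquad(|a|\le a_0).\tag{5}$$

*Step 2: a nearly linear response.* Choose a cost $\omega$ and a reference measure $\mu$ as follows:

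- for SW, $\omega(t,t')=|t-t'|^p$ and $\mu=\lambda$;
- for PW, $\omega(t,t')=-tt'$ and $\mu=\sigma$.

Let $\Phi(a)$ be the optimal $\omega$-transport cost from $\alpha_a$ to the one-dimensional marginal of $\mu$. In both cases the monotone coupling is optimal, $|\Phi|\le2^p$, and $\Phi$ is convex on $[-a_0,a_0]$. We claim that, at $a=a_0/2$,

$$\Phi(a)+\Phi(-a)-2\Phi(0)\ge d^{-C}.\tag{6}$$

For SW, this follows from $\Phi(0)=0$, $\mathrm W_p\ge\mathrm W_1$ and (5).

For PW, let $F_a$ be the distribution function of $\alpha_a$. Let $\Psi(r)$ be the integral over $[0,r]$ of the quantile function of $\sigma_1$, so that $\Psi(0)=\Psi(1)=0$. Writing $F_a^{-1}(r)=-1+\int_{-1}^1\mathbf 1[F_a(t)<r]\,\mathrm dt$ gives

$$\Phi(a)=-\int_0^1F_a^{-1}(r)\Psi'(r)\,\mathrm dr=\int_{-1}^1\Psi(F_a(t))\,\mathrm dt .$$

The density of $\sigma_1$ is at most $\sqrt d$, so $\Psi''\ge d^{-1/2}$. The left side of (6) is thus at least $d^{-1/2}\int(F_a-F_0)^2\,\mathrm dt\ge\frac12d^{-1/2}\mathrm W_1(\alpha_a,\alpha)^2$, and (5) proves the claim.

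By (6), one of $\Phi(\pm a_0/2)$ exceeds $\Phi(0)$ by at least $d^{-C}$. We treat the plus sign, the other case being symmetric. By convexity and boundedness, the right derivative $\Phi'$ is nondecreasing and lies between $d^{-C}$ and $d^C$ on $[a_0/2,3a_0/4]$.

Divide this interval into $I$ equal pieces, of half-length $b=a_0/(8I)$. On some piece, $\Phi'$ increases by at most $d^C/I$. Let $a$ be its midpoint and $A=b\Phi'(a)$. For all $v$,

$$|\Phi(a+bY(v))-\Phi(a)-AY(v)|\le b\,d^C/I\le|A|\,d^C/I .$$

Choosing $I=\lceil d^C/\varepsilon\rceil$ with $C$ large enough, we obtain

$$\|\Phi(a+bY)-\Phi(a)-AY\|\le\tfrac\varepsilon4\|AY\|,\qquad\|AY\|\ge(\varepsilon/d)^C.\tag{7}$$

*Step 3: finite clouds.* Draw $x_1,\dots,x_M\sim\eta_{a,b}$ and $y_1,\dots,y_M\sim\mu$, all independently, and put

$$g_0(v)=\frac1M\sum_i\omega\big(\langle v,x_i\rangle,\langle v,y_{\tau_v(i)}\rangle\big).$$

A law on $[-1,1]$ and its $M$-sample empirical law, with distribution functions $F$ and $\hat F$, satisfy $\mathbb E\mathrm W_1^2\le2\int\mathbb E(\hat F-F)^2\,\mathrm dt\le1/M$. The cost $\omega$ is $C$-Lipschitz on $[-1,1]^2$, and $\mathrm W_1$ is the $L^1$ distance between quantile functions. Hence, for each $v$,

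$$\mathbb E\big(g_0(v)-\Phi(a+bY(v))\big)^2\le C/M .$$

For SW, set $g=g_0$, which is the integrand of these clouds.

For PW, set $g(v)=-\frac1M\sum_i\langle x_i,y_{\tau_v(i)}\rangle$. Then $g_0(v)-g(v)=\frac1M\sum_i\langle x_i,y^\perp_{\tau_v(i)}\rangle$, where $y^\perp$ is the component of $y$ orthogonal to $v$. Condition on all $x_i$ and all $\langle v,y_i\rangle$. This fixes $\tau_v$ and leaves the $y_i^\perp$ independent and centred, so $\mathbb E(g_0(v)-g(v))^2\le1/M$.

In both cases, Fubini's theorem gives a realisation with $\|g-\Phi(a+bY)\|^2\le C/M$. By (7), for a suitable $M\le(d/\varepsilon)^C$,

$$\|g-\Phi(a)-AY\|<\tfrac\varepsilon2\|AY\|.\tag{8}$$

For PW, replace $x_i$ by $rx_i$ with $r>0$, which does not change $\tau_v$. Since $\|y_i\|=1$, the resulting integrand $f$ satisfies $(f-1)/(pr)\to g$ uniformly as $r\to0$. For small $r$, (8) therefore holds with $(f-1)/(pr)$ in place of $g$.

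So in both cases an affine image of an integrand satisfies (8). Its variance outside degree $k$ is at most $\frac{\varepsilon^2}4\|AY\|^2$, and its variance in degree $k$ is at least $\frac14\|AY\|^2$. This proves the theorem. $\square$

### Proof of Proposition 3.2

As the weights sum to one, we may subtract the mean of $f$. By (F1) and (1),

$$\bar R(f)=\sum_{k=2,4,\dots}\frac{\|f_k\|^2}{\operatorname{Var}_\sigma f}\,\big(1+(N-1)b_k\big).$$

For equal weights this is the formula of Clément and Steinerberger (2026). The factors $1+(N-1)b_k$ are nonnegative by (F2), and are bounded by $N^2\,\mathbb E\sum_n w_n^2$. By Theorem 3.1, each factor is thus a limit of values of $\bar R$ on $\mathcal F$. So $\bar R$ has the same infimum and supremum as the factors. Finally $\sup R\ge\sup\bar R$, with equality for rotation-invariant rules. $\square$

## 7 Proofs of results in Section 4

### 7.1 Two inequalities valid for all rules

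For an even positive definite polynomial $Q$, the formula $\|w\|_Q^2=\sum_{n,n'}w_nw_{n'}Q(\langle v_n,v_{n'}\rangle)$ defines a seminorm on weight vectors. By (1),

$$N\,\mathbb E\|w\|_Q^2=Q(1)+(N-1)\sum_{k\ge0}Q_kb_k .\tag{9}$$

**Lemma 7.1.** Let $q$ be positive definite and either even or odd, and let $Q=q^2$. Then all $Q_k\ge0$, and every rule satisfies $\sum_{k\ge0}Q_kb_k\ge0$.

*Proof.* The first claim is (F2). By (9), the second follows from $\|w\|_Q^2\ge Q(1)/N$, which is the inequality of Vybíral (2020). For completeness, write $q(\langle v_n,v_{n'}\rangle)=\langle a_n,a_{n'}\rangle$ with $a_n\in\mathbb R^N$. The $N\times N$ matrix $B=\sum_nw_na_na_n^\top$ has trace $q(1)$. Hence $\|w\|_Q^2=\operatorname{tr}B^2\ge q(1)^2/N$. $\square$

The next lemma shows that a rule with small loss gains little outside degree two.

**Lemma 7.2.** Let $\ell=\mathrm{Loss}/(N-1)$. Then $\ell\ge0$, and for every even $k\ge4$,

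$$-b_k\le\frac{12}{d^2-1}+2(1+\sqrt N)\,\ell .$$

*Proof.* We may assume $\ell<\infty$. Whenever several directions agree up to sign, move their total weight to one of them. This changes no $b_j$ with $j$ even. By (F4), the double sum in (1) now tends to $\sum_nw_n^2$ as the degree grows. Fatou's lemma and Proposition 3.2 give $N\,\mathbb E\sum_nw_n^2\le1+(N-1)\ell$, that is,

$$N\,\mathbb E\sum_n(w_n-1/N)^2\le(N-1)\ell .$$

In particular $\ell\ge0$. Split $w=w^+-w^-$ into positive and negative parts, and let $S=\sum_nw_n^-$. Since $(w_n-1/N)^2\ge4w_n^-/N$, we get $\mathbb ES\le(N-1)\ell/4$.

Let $K(t)=P_k(t)+2t^4+6/(d^2-1)$. This polynomial is positive definite, has $K(1)\le4$, and is nonnegative on $[-1,1]$ by (4) with $j=2$. Therefore

$$\|w^+\|_K^2\ge K(1)\sum_n(w_n^+)^2\ge K(1)/N,\qquad \|w^-\|_K\le\sqrt{K(1)}\,S.$$

The triangle inequality gives

$$N\|w\|_K^2\ge K(1)\max(0,1-\sqrt NS)^2\ge K(1)(1-2\sqrt NS).$$

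Taking expectations and using (9), we obtain $\sum_jK_jb_j\ge-2\sqrt N\ell$.

On the other hand, $K_0=\frac6{d(d+2)}+\frac6{d^2-1}\le\frac{12}{d^2-1}$. The coefficients of $t^4$ are nonnegative with sum one, and $b_j\le\ell$ for $j\ge2$. So $\sum_jK_jb_j\le\frac{12}{d^2-1}+b_k+2\ell$. Combining the two bounds proves the lemma. $\square$

### 7.2 Proof of Theorem 4.1

If $\mathrm{Loss}\le0$, then $b_k\le0$ for all even $k\ge2$. Apply Lemma 7.1 with $q(t)=t^j$. For each even $k$ with $2\le k\le2j$, it gives $Q_0+Q_kb_k\ge0$. As $j\to\infty$, the normalised measure $t^{2j}\sigma_1(\mathrm dt)$ concentrates at $\pm1$, so

$$\frac{Q_k}{Q_0}=D_k\,\frac{\int t^{2j}P_k\,\mathrm d\sigma_1}{\int t^{2j}\,\mathrm d\sigma_1}\longrightarrow D_k .$$

Thus $-b_k\le1/D_k\le1/D_2$, and Proposition 3.2 gives the bound.

For volume sampling, the Gram determinant of $v_1,\dots,v_n$ is that of $v_1,\dots,v_{n-1}$ times the squared distance from $v_n$ to their span. When those vectors are linearly independent, this squared distance has $\sigma$-mean $(d-n+1)/d$. Integrating out all but two directions, we find that their inner product has density proportional to $1-t^2$ with respect to $\sigma_1$. This density is $1-P_2(t)$. Hence $b_2=-1/D_2$ and $b_k=0$ for $k\ge4$. The rule is rotation invariant, so Proposition 3.2 completes the proof. $\square$

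### 7.3 The extremal polynomial and the angle law

With $s$ as in (2), define the linear functional

$$\Lambda(Q)=\frac1{s^2-1/d}\int(s^2-t^2)\,Q(t)\,\sigma_1(\mathrm dt).$$

From $t^2=\frac1d+\frac{d-1}dP_2(t)$, (F1) and (2), we obtain

$$\Lambda(1)=1,\qquad\Lambda(P_2)=-\frac\gamma{d-1},\qquad\Lambda(P_k)=0\quad(k\ge3).\tag{10}$$

These would be the coefficients $b_k$ of a rule with the required gain and no loss. The obstruction is that $\Lambda$ is negative on a square. For $0\le j\le m+1$, let

$$\pi_j(t)=\frac{G_{j+2}(t)-\frac{G_{j+2}(s)}{G_j(s)}\,G_j(t)}{t^2-s^2}.$$

The numerator vanishes at $\pm s$, so $\pi_j$ is a monic polynomial of degree $j$, with the parity of $j$.

**Lemma 7.3.** Write $\pi=\pi_{m+1}$. Then:

(a) $\pi$ is positive definite and $\Lambda(\pi^2)=-\theta$.

(b) $\nu$ is supported on the zeros of $\pi$, and $\int Q\,\mathrm d\nu=\Lambda(Q)$ whenever $\deg Q\le2m+1$.

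(c) The zeros of $\pi$ are real and lie in $[-t_{m+1},t_{m+1}]$, and $0<\pi(1)\le1$.

*Proof.* (a) Orthogonality of the $G_j$ gives

$$\Lambda(\pi_jQ)=0\quad(\deg Q<j),\qquad\Lambda(\pi_j^2)=\kappa_j .\tag{11}$$

Put $\Delta_j=\big(G_{j+2}(t)G_j(s)-G_j(t)G_{j+2}(s)\big)/h_j$ and $\Delta_{-1}=\Delta_{-2}=0$. Applying the recurrence (F3) twice gives the Christoffel–Darboux relation

$$\Delta_j-\Delta_{j-2}=(t^2-s^2)\,G_j(t)G_j(s)/h_j.$$

Summing over $j$ of one parity,

$$\pi(t)=\frac{h_{m+1}}{G_{m+1}(s)}\sum_{\substack{0\le j\le m+1\\ j\equiv m+1\ (\mathrm{mod}\ 2)}}\frac{G_j(s)}{h_j}\,G_j(t).\tag{12}$$

All these coefficients are positive, because $s>t_{m+1}$.

(b) For $1\le j\le m$, the polynomial $t\pi_j-\pi_{j+1}$ has degree at most $j-1$. Expand it in $\pi_0,\dots,\pi_{j-1}$. Using (11) and $\kappa_0,\dots,\kappa_{m-1}>0$, we find

$$\pi_{j+1}=t\pi_j-(\kappa_j/\kappa_{j-1})\,\pi_{j-1},\qquad\pi_0=1,\quad\pi_1=t .$$

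So $\pi$ is the characteristic polynomial of $J$, and it vanishes on the support of $\nu$. By induction, $\pi_j(J)e_0=\sqrt{\kappa_j}\,e_j$ for $j\le m$. Hence $\int\pi_j\,\mathrm d\nu=\mathbf 1[j=0]=\Lambda(\pi_j)$, and the two functionals agree up to degree $m$. Both vanish on $\pi Q$ when $\deg Q\le m$. Division by $\pi$ extends the agreement to degree $2m+1$.

(c) The zeros are real because $J$ is symmetric. By (12), $\pi(t)>0$ for $t>t_{m+1}$, and by parity the zeros are symmetric about the origin. Thus $\pi(1)=\prod(1-\zeta^2)\in(0,1]$, where the product is over the positive zeros $\zeta$, with multiplicity. $\square$

### 7.4 Proof of Theorem 4.3

(i) Take a rule with the required gain, and let $\ell=\mathrm{Loss}/(N-1)$. By Proposition 3.2, $\sup_{k\ge2}(-b_k)\ge\gamma/(d-1)$.

Suppose first that $b_2\le-\gamma/(d-1)$. Apply Lemma 7.1 with $Q=\pi^2$. By (10) and Lemma 7.3(a),

$$0\le Q_0+Q_2b_2+\sum_{k\ge4}Q_kb_k\le\Lambda(Q)+\sum_{k\ge4}Q_kb_k=-\theta+\sum_{k\ge4}Q_kb_k .$$

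The $Q_k$ are nonnegative, vanish for $k>2m+2$, and sum to $\pi(1)^2\le1$. Hence $b_k\ge\theta$ for some even $k$ between $4$ and $2m+2$, and so $\ell\ge\theta$.

Otherwise $\sup_{k\ge4}(-b_k)\ge\gamma/(d-1)$, and Lemma 7.2 gives

$$\ell\ge\frac{\gamma-12/(d+1)}{2(d-1)(1+\sqrt N)} .$$

(ii) Algorithm 1 is a rotation-invariant coupling, with $b_k=\int P_k\,\mathrm d\nu$ for even $k$. By Lemma 7.3(b) and (10), $b_2=-\gamma/(d-1)$ and $b_k=0$ for $4\le k\le2m$.

The polynomial $G_{2m+2}-\pi^2$ has degree at most $2m$, and $\pi$ vanishes on the support of $\nu$. Therefore

$$\int G_{2m+2}\,\mathrm d\nu=\Lambda(G_{2m+2}-\pi^2)=\theta,$$

which gives $b_{2m+2}=\theta/G_{2m+2}(1)$.

Finally, $t^2\le4m/d$ on the support of $\nu$, by Lemma 7.3(c) and (F3). For $k\ge2m+4$, inequality (4) with $j=m+2$ and Minkowski's inequality give

$$|b_k|\le\Big(\frac{4m}d+\frac{2m+3}{d-1}\Big)^{m+2}\le\Big(\frac{6m+3}{d-1}\Big)^{m+2}.$$

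Proposition 3.2 converts these values into the stated gain and loss. $\square$

### 7.5 Proof of Theorem 4.4

For fixed $j$, (F3) gives $d\beta_j\to j$. Hence $d^{j/2}G_j(\cdot/\sqrt d)\to\mathrm{He}_j$ coefficientwise, $\sqrt d\,t_j\to z_j$ and $d^jh_j\to j!$. By (2), $\sqrt d\,s\to z$.

If $\gamma\in(\gamma_{m+1},\gamma_m)$, then $z_{m+2}<z<z_{m+3}$, so for large $d$ the index defined in Section 4.2 equals $m$. If $\gamma=1$, then $s=t_3$ and that index is $1$ for every $d$. In either case, (3) and $z^2-1=2/\gamma$ give

$$d^{\,m+1}\theta\longrightarrow-\frac{(m+1)!\,\mathrm{He}_{m+3}(z)}{(z^2-1)\,\mathrm{He}_{m+1}(z)}=c(\gamma).$$

This limit is positive by interlacing, since $z_{m+2}\le z<z_{m+3}$.

In Theorem 4.3(i), the second term of the minimum has order $1/(d\sqrt N)$. When $N=o(d^2)$, and in particular uniformly over $N\le d$, it eventually exceeds $\theta=O(d^{-2})$. In Theorem 4.3(ii), $G_{2m+2}(1)\to1$ because the zeros of $G_{2m+2}$ tend to zero, and the second term of the maximum is $O(d^{-m-2})=o(\theta)$. Both bounds on the loss are therefore $(1+o(1))(N-1)\theta$. $\square$
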